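# A SELF-ADAPTIVE DUAL-VARIABLE ALGORITHM AND A SHARP THRESHOLD FOR THE NONCONVEX SPLIT FEASIBILITY PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the solvable problem of finding $x\in C$ with $Ax\in F(T)$, where $C$ is a closed, possibly nonconvex set given by a nearest point map and $T$ is a linearly regular demicontractive operator. Suppose that, whenever the mean of a random point of $C$ satisfies the second constraint, its squared distance to the solution set is at most $\omega$ times the variance. For $\omega<1$, an anchored and restarted form of the dual-variable algorithm of Wang and Zhao approaches the solution set from every starting point if $C$ is compact. Under a quantitative form of the same condition, it converges linearly without compactness. The convex relaxation need not be exact. In the worst case the threshold $1$ is sharp for all methods based on nearest points: at $\omega=1$ no deterministic method has dimension-free complexity, and for $\omega>1$ even randomized methods need exponentially many evaluations. As an application, a point of any closed subset of $\mathbb R^n$ is recovered with high probability from $(2+\varepsilon)w^2$ Gaussian measurements, where $w$ is the Gaussian width of the directions from that point to the set. The constant $2$ cannot be lowered for all sets without exponentially many evaluations.

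**Keywords.** Dual variable; Nonconvex split feasibility problem; Demicontractive operators; Global convergence; Oracle complexity.

## 1. INTRODUCTION

Let $H_1$ and $H_2$ be real Hilbert spaces and let $A:H_1\to H_2$ be a nonzero bounded linear operator. We write $d(x,S)$ for the distance from $x$ to $S$, $P_Q$ for the projection onto a closed convex set $Q$, and $F(T)$ for the fixed point set of $T$. An operator $T$ on $H_2$ is called $\beta$-demicontractive, where $\beta<1$, if $F(T)\ne\emptyset$ and $\|Ty-b\|^2\le\|y-b\|^2+\beta\|y-Ty\|^2$ for $y\in H_2$ and $b\in F(T)$. With $G=\frac{1-\beta}{2}(I-T)$, this reads

$$\langle Gy,y-b\rangle\ge\|Gy\|^2,\qquad y\in H_2,\ b\in F(T).\tag{1.1}$$

Hence $F(T)$ is closed and convex, and $\|Gy\|\le d(y,F(T))$. For $T=P_Q$ we take $\beta=-1$, so that $G=I-P_Q$.

A *nearest point map* of a closed set $C\subset H_1$ is any $U:H_1\to C$ with $\|z-Uz\|=d(z,C)$ for all $z$. Hard thresholding, truncated singular value decomposition and rounding are examples. A *random point* of $C$ is a square integrable $C$-valued random variable $p$. Its variance $\operatorname{Var}p=\mathbb E\|p-\mathbb Ep\|^2$ satisfies

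$$\mathbb E\|p-a\|^2=\operatorname{Var}p+\|\mathbb Ep-a\|^2,\qquad a\in H_1.\tag{1.2}$$

We consider the problem of finding

$$x\in C=F(U)\quad\text{such that}\quad Ax\in Q=F(T),\tag{1.3}$$

and denote its solution set by $\Gamma$. For convex $C$ and $T=P_Q$, this is the split feasibility problem [1], which is solved by the CQ algorithm [2]. Censor and Segal [3] introduced the fixed point formulation, and Cui and Wang [4] treated demicontractive operators with a stepsize $\gamma_k$ that does not involve $\|A\|$. Building on the primal-dual method of [5], Wang and Zhao [6] added a dual variable:

$$\begin{cases}y_k=x_k-\gamma_kA^*GAx_k,\\ v_{k+1}=(I-V)(y_k+(1-\lambda)v_k),\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}\tag{1.4}$$

Here $0<\lambda\le1$ and $V$ is a relaxed demicontractive operator. They proved weak convergence to a solution, with $v_k\to0$. The case $\lambda=1$ is of Cui–Wang type, so their theorem does not enlarge the class of solvable problems. In particular, it covers only convex constraint sets.

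For nonconvex sets, the general results give convergence to stationary points [7, 8]. For certain rank constraints, exactness of a convex relaxation gives local convergence to a solution [9, 10]. Global convergence of projected gradient methods to a solution $q$, with $Q=\{Aq\}$, is known under restricted isometry conditions of the type

$$\|A(p-q)\|^2\ge\mu\|p-q\|^2,\quad \|A(p-p')\|^2\le L\|p-p'\|^2\quad(p,p'\in C),\qquad \mu\le L<2\mu,\tag{1.5}$$

or stronger ones [11, 12, 13]. For a Gaussian matrix and a general nonconvex set, the guarantee in [14] requires about $32w^2$ rows, with $w$ as in Section 5. Hesse, Luke and Neumann [12] asked what is necessary for simple algorithms to converge globally on nonconvex problems.

We show that the dual variable leads to a much larger class of problems, governed by one number with a sharp threshold. Let $\omega_*\in[0,\infty]$ be the least constant such that

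$$d(\mathbb Ep,\Gamma)^2\le\omega_*\operatorname{Var}p\quad\text{for all random points }p\text{ of }C\text{ with }A\,\mathbb Ep\in Q.\tag{1.6}$$

The quantitative form of (1.6) is

$$d(\mathbb Ep,\Gamma)^2\le\omega\operatorname{Var}p+K\,d(A\,\mathbb Ep,Q)^2\quad\text{for all random points }p\text{ of }C,\tag{1.7}$$

with constants $\omega,K\ge0$. An exact convex hull relaxation gives $\omega_*=0$, and (1.5) gives (1.7) with $\omega=L/\mu-1$. Assuming that $\Gamma\neq\emptyset$ and that $T$ is linearly regular, we prove the following.

1. One self-adaptive algorithm approaches $\Gamma$ from every starting point if $C$ is compact and $\omega_*<1$. It converges linearly if (1.7) holds with $\omega<1$ (Theorem 3.2).
2. The threshold $1$ is sharp in the worst case for all methods that access $C$ through $U$ (Theorem 4.1). For fixed $\omega<1$ and $T=P_Q$, our algorithm with tuned parameters is optimal among deterministic methods, up to a constant factor (Theorems 3.1 and 4.2).
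3. For Gaussian measurements and general sets, the worst-case boundary between polynomially and exponentially many evaluations lies at $2w^2$ measurements (Theorem 5.1).

Several ingredients have earlier origins. The least variance with a prescribed mean is Cassels' measure of nonconvexity [15], and the contraction argument resembles Michael's for paraconvex sets [16]. Each restart is an inexact difference-of-convex step [17] for that least variance. Averages of nonconvex projections were used in [18, 19] to solve convex problems under quadratic growth conditions. The energy estimate for (1.4) comes from [6], and the lower bounds use the hidden direction and resisting oracle techniques of [20].

Section 2 collects the tools. Section 3 gives the algorithms and their convergence, Section 4 the lower bounds, and Section 5 the applications.

## 2. PRELIMINARIES

**Lemma 2.1.** [4] *Let $Aq\in Q$ and $x\in H_1$. Put $y=x-\gamma(x)A^*GAx$, where*

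$$\gamma(x)=\frac{\|GAx\|^2}{\|A^*GAx\|^2}\ \text{ if }GAx\ne0,\qquad\gamma(x)=0\ \text{ otherwise}.\tag{2.1}$$

*Then $\gamma(x)$ is well defined, and*

$$\|y-q\|^2\le\|x-q\|^2-\|y-x\|^2,\qquad\|GAx\|\le\|A\|\,\|y-x\|.$$

*Proof.* We may assume that $GAx\neq0$. By (1.1), $\langle A^*GAx,x-q\rangle\ge\|GAx\|^2>0$. Thus $A^*GAx\ne0$ and $\langle x-y,x-q\rangle\ge\gamma(x)\|GAx\|^2=\|y-x\|^2$, which gives the first inequality. The second follows from $\|y-x\|=\|GAx\|^2/\|A^*GAx\|$. □

The Gaussian width of a bounded set $D\subset\mathbb R^n$ is $w(D)=\mathbb E\sup_{u\in D}\langle\xi,u\rangle$, where $\xi$ is a standard Gaussian vector. A *Gaussian matrix* has independent standard normal entries.

**Lemma 2.2.** [21, 22] *Let $A$ be an $m\times n$ Gaussian matrix, let $\Omega$ be a nonempty closed subset of the unit sphere, and let $t>0$. Each of the inequalities*

$$\min_{u\in\Omega}\|Au\|\ge\sqrt{m-1}-w(\Omega)-t,\qquad\|A\|\le\sqrt n+\sqrt m+t$$

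*fails with probability at most $e^{-t^2/2}$.*

**Lemma 2.3.** [23, 24] *Let $q$ be uniformly distributed on the unit sphere of $\mathbb R^n$.*

(a) *For $u\in\mathbb R^n$ and $0<t<1$, $\ \mathbb P(\langle u,q\rangle>t\|u\|)\le e^{-nt^2/2}$.*

(b) *For an orthogonal projection $\Pi$ of rank $m<n$ and $s>1$, $\ \mathbb P(\|\Pi q\|^2\ge sm/n)\le e^{-m(s-1-\ln s)/2}$.*

## 3. THE CONVERGENCE THEOREMS

We assume the following throughout this section.

(A1) $U$ is a nearest point map of the closed set $C$, and $\Gamma\ne\emptyset$.

(A2) $T$ is $\beta$-demicontractive and linearly regular, in the sense that $d(Ax,Q)\le c\|GAx\|$ for some $c\ge1$ and all $x\in H_1$.

For $T=P_Q$, (A2) holds with $c=1$. A nonconvex $Q$ can also be treated, by passing to the set $C\times Q$, the operator $(x,y)\mapsto Ax-y$ and the target $\{0\}$.

We change (1.4) in two ways. The argument of $U$ is pulled towards an anchor, and the values of $U$ are averaged.

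**Algorithm 3.1.** Let $a\in H_1$, $0<\alpha\le\frac18$ and an integer $N\ge1$ be given. Put $\lambda=1/N$, $x_0=a$ and $v_0=0$. For $k=0,\dots,N-1$, compute

$$\begin{cases}y_k=x_k-\gamma(x_k)A^*GAx_k,\\ z_k=y_k+(1-\lambda)v_k,\\ p_k=U\big((1-\alpha)a+\alpha z_k\big),\\ v_{k+1}=z_k-p_k,\\ x_{k+1}=y_k-\lambda v_{k+1}.\end{cases}$$

Return $S(a;\alpha,N)=\frac1N\sum_{k=0}^{N-1}p_k$.

The next lemma shows what the dual variable does. The individual points $Ap_k$ may be far from $Q$, but for large $\alpha N$ their mean is close to $Q$. Meanwhile the $p_k$ are, in mean square, hardly farther from $a$ than $\Gamma$ is.

**Lemma 3.1.** *Let $a^+=S(a;\alpha,N)$ and $\sigma^2=\frac1N\sum_k\|p_k-a^+\|^2$. Then*

$$(1-3\alpha)\big(\sigma^2+\|a^+-a\|^2\big)+\frac{\alpha N}{8c^2\|A\|^2}\,d(Aa^+,Q)^2\le(1+2\alpha)\,d(a,\Gamma)^2.\tag{3.1}$$

*In particular, $\|a^+-a\|\le\sqrt2\,d(a,\Gamma)$.*

*Proof.* Fix $q\in\Gamma$, and put $R=\|a-q\|$ and $s_k=\|x_k-q\|^2+\lambda\|v_k\|^2$. All sums run over $0\le k<N$.

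First, we estimate $s_k$. Since $y_k-q=(p_k-q)+v_{k+1}-(1-\lambda)v_k$, we have

$$\begin{aligned}\|x_{k+1}-q\|^2={}&\|y_k-q\|^2-2\lambda\langle v_{k+1},p_k-q\rangle\\&-(2\lambda-\lambda^2)\|v_{k+1}\|^2+2\lambda(1-\lambda)\langle v_{k+1},v_k\rangle.\end{aligned}$$

Using $2\langle v_{k+1},v_k\rangle\le\|v_{k+1}\|^2+\|v_k\|^2$ and Lemma 2.1, we get

$$2\lambda\langle v_{k+1},p_k-q\rangle\le s_k-s_{k+1}-\|y_k-x_k\|^2-\lambda^2\|v_k\|^2.\tag{3.2}$$

Next, we use the nearest point property. The point $p_k$ minimizes $(1-\alpha)\|p-a\|^2+\alpha\|p-z_k\|^2$ over $p\in C$. Comparing it with $q$ gives

$$\begin{aligned}(1-\alpha)\big(\|p_k-a\|^2-R^2\big)&\le\alpha\big(\|z_k-q\|^2-\|z_k-p_k\|^2\big)\\&=\alpha\|p_k-q\|^2+2\alpha\langle v_{k+1},p_k-q\rangle.\end{aligned}$$

As $\|p_k-q\|^2\le2\|p_k-a\|^2+2R^2$, it follows that

$$(1-3\alpha)\|p_k-a\|^2\le(1+\alpha)R^2+2\alpha\langle v_{k+1},p_k-q\rangle.\tag{3.3}$$

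Set

$$B_1=\sum\|y_k-x_k\|^2,\quad B_2=\lambda^2\sum\|v_k\|^2,\quad B_3=\lambda\|v_N\|^2,\quad B=B_1+B_2+B_3.$$

Multiply (3.3) by $\lambda$, sum, and apply (3.2) and (1.2). Since $s_0=R^2$ and $s_N\ge B_3$, we obtain

$$(1-3\alpha)\big(\sigma^2+\|a^+-a\|^2\big)+\alpha B\le(1+2\alpha)R^2.\tag{3.4}$$

Finally, we bound $d(Aa^+,Q)$ in terms of $B$. Let $\bar x=\lambda\sum x_k$. From $p_k=y_k-\lambda v_k-(v_{k+1}-v_k)$, we have

$$a^+-\bar x=\lambda\sum(y_k-x_k)-\lambda^2\sum v_k-\lambda v_N.$$

By the Cauchy–Schwarz inequality,

$$\|a^+-\bar x\|\le\sqrt{\lambda B_1}+\sqrt{\lambda B_2}+\sqrt{\lambda B_3}\le\sqrt{3\lambda B}.$$

The convexity of $Q$, (A2) and Lemma 2.1 give

$$d(A\bar x,Q)\le\lambda\sum d(Ax_k,Q)\le c\|A\|\lambda\sum\|y_k-x_k\|\le c\|A\|\sqrt{\lambda B}.\tag{3.5}$$

Hence $d(Aa^+,Q)^2\le(c+\sqrt3)^2\|A\|^2\lambda B\le8c^2\|A\|^2B/N$. Inserting this into (3.4) and taking the infimum over $q\in\Gamma$ proves (3.1). The last assertion holds because $(1+2\alpha)/(1-3\alpha)\le2$. □

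**Theorem 3.1.** *Assume (A1), (A2) and (1.7) with $\omega<1$. Put $\kappa=\max\{1,c^2K\|A\|^2\}$, and let*

$$0<\alpha\le\frac{1-\omega}{10},\qquad\alpha N\ge20\kappa.$$

*Then, for every $a_0\in H_1$, the sequence $a_{j+1}=S(a_j;\alpha,N)$ satisfies*

$$d(a_{j+1},\Gamma)^2\le\frac{1+\omega}{2}\,d(a_j,\Gamma)^2\tag{3.6}$$

*and converges R-linearly to a point of $\Gamma$. For $\alpha=(1-\omega)/10$, $N=\lceil20\kappa/\alpha\rceil$ and $0<\delta\le\frac12$, the distance to $\Gamma$ is reduced by the factor $\delta$ within*

$$O\Big(\frac{\kappa}{(1-\omega)^2}\log\frac1\delta\Big)$$

*evaluations of $U$, $T$, $A$ and $A^*$.*

*Proof.* Apply (1.7) to the random point that takes the values $p_0,\dots,p_{N-1}$ with equal probabilities. With (3.1), this gives

$$d(a^+,\Gamma)^2\le\omega\sigma^2+Kd(Aa^+,Q)^2\le(1+2\alpha)\max\Big\{\frac{\omega}{1-3\alpha},\frac{8\kappa}{\alpha N}\Big\}\,d(a,\Gamma)^2.$$

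Since $\omega\le1-3\alpha$, we have

$$\frac{(1+2\alpha)\omega}{1-3\alpha}=\omega+\frac{5\alpha\omega}{1-3\alpha}\le\omega+5\alpha\le\frac{1+\omega}2.\tag{3.7}$$

Also $8\kappa(1+2\alpha)/(\alpha N)<\frac12$. This proves (3.6) and the evaluation count. By Lemma 3.1, $\|a_{j+1}-a_j\|\le\sqrt2\,d(a_j,\Gamma)$. So $\{a_j\}$ converges R-linearly, and its limit lies in the closed set $\Gamma$. □

The next algorithm uses none of $\|A\|$, $c$, $\omega$ and $K$. It monitors the computable residual

$$e(a)=\|a-Ua\|+\|GAUa\|.$$

**Algorithm 3.2.** Choose any $a_0\in H_1$, and put $\alpha=\frac18$ and $i=0$. For $j=0,1,\dots$, compute $a_{j+1}=S(a_j;\alpha,\alpha^{-2})$. If

$$e(a_{j+1})>\alpha^{-1}(1-\alpha)^{j+1-i}e(a_i),\tag{3.8}$$

replace $\alpha$ by $\alpha/2$ and $i$ by $j+1$.

**Theorem 3.2.** *Assume (A1) and (A2), and let $\{a_j\}$ be generated by Algorithm 3.2.*

(a) *If $C$ is compact and $\omega_*<1$, then $d(a_j,\Gamma)\to0$.*

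(b) *If (1.7) holds with $\omega<1$, then $\alpha$ is halved only finitely often, and $\{a_j\}$ converges R-linearly to a point of $\Gamma$.*

*Proof.* (a) Suppose first that $\alpha$ is halved finitely often. Then (3.8) eventually fails at every step, so $e(a_j)\to0$. By (A2), every cluster point of the sequence $\{Ua_j\}$ in the compact set $C$ belongs to $\Gamma$. Since $a_j-Ua_j\to0$, the claim follows.

Otherwise, the value $\alpha_j$ used at step $j$ tends to $0$, and $\alpha_jN_j=1/\alpha_j\to\infty$. For $j\ge1$, $a_j$ lies in the compact set $\overline{\operatorname{conv}}\,C$. Thus $\Delta=\limsup_j d(a_j,\Gamma)$ is finite. Let $\nu_j$ be the empirical distribution of the points $p_k$ computed at step $j$. Its mean is $a_{j+1}$, and we denote its variance by $\sigma_j^2$. By (3.1),

$$\limsup_j\sigma_j^2\le\Delta^2,\qquad d(Aa_{j+1},Q)\to0.$$

Choose a subsequence along which $d(a_{j+1},\Gamma)\to\Delta$, the points $a_{j+1}$ converge in norm, and $\nu_j$ converges weakly to the law of a random point $p$ of $C$. Along it, $a_{j+1}\to\mathbb Ep$ and $\sigma_j^2\to\operatorname{Var}p$. Hence $A\,\mathbb Ep\in Q$, and (1.6) gives $\Delta^2\le\omega_*\Delta^2$. Therefore $\Delta=0$.

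(b) We have $\|a-Ua\|\le d(a,\Gamma)$, and so $d(Ua,\Gamma)\le2d(a,\Gamma)$. Applying (1.7) to the constant random point $Ua$ gives $d(Ua,\Gamma)\le c\sqrt K\|GAUa\|$. Consequently,

$$e(a)\le c_1d(a,\Gamma),\qquad d(a,\Gamma)\le c_2e(a),$$

where $c_1=1+2\|A\|$ and $c_2=1+c\sqrt K$.

Suppose that $\alpha$ reaches a value with $\alpha\le(1-\omega)/10$ and $\alpha^{-1}\ge\max\{20\kappa,c_1c_2\}$. Then (3.6) applies from the current index $i$ onwards, and $\sqrt{(1+\omega)/2}\le1-(1-\omega)/4\le1-\alpha$. Thus

$$e(a_{j+1})\le c_1c_2(1-\alpha)^{j+1-i}e(a_i),$$

and (3.8) never holds again. So there are only finitely many halvings.

After the last one, the failure of (3.8) bounds $e(a_j)$ by a geometric sequence. The same is then true of $d(a_j,\Gamma)$ and, by Lemma 3.1, of $\|a_{j+1}-a_j\|$. □

Since $d(Ua_j,\Gamma)\le2d(a_j,\Gamma)$, the points $Ua_j\in C$ also approach $\Gamma$. If $C$ is finite and $\omega_*<1$, they are exact solutions for all large $j$.

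## 4. THE LOWER BOUND THEOREMS

In this section a *method* knows $A$ and $Q$, may perform any computation, and learns about $C$ only by evaluating $U$ at points of its choice. It then returns one point.

For $0\le r\le\frac12$ and a unit vector $q\in\mathbb R^n$, define the following subsets of the unit sphere of $\mathbb R^n\times\mathbb R$:

$$C_r=\{(g,t):\|g\|=r,\ |t|=\sqrt{1-r^2}\},\qquad C_{r,q}=C_r\cup\{(q,0)\}.$$

Fix a Borel nearest point map $U_r$ of $C_r$. Let $U_{r,q}$ be the nearest point map of $C_{r,q}$ that agrees with $U_r$ unless $(q,0)$ is strictly nearer. We say that a method *succeeds* if its output is within $\frac12$ of $(q,0)$.

**Lemma 4.1.** *Run a method with $U_r$, and let $(u_i,t_i)$, $0\le i\le k$, be its $k$ queries followed by its output. If $\langle u_i,q\rangle\le r\|u_i\|$ for all $i$, then the method, with the same data and random choices, does not succeed with $U_{r,q}$.*

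*Proof.* On the unit sphere, nearest points are those with the largest inner product. The largest inner product of $(u,t)$ with a point of $C_r$ is at least $r\|u\|$. So $U_r$ and $U_{r,q}$ agree at every query, and the two runs coincide. Moreover,

$$\|u_k-q\|^2\ge\|u_k\|^2-2r\|u_k\|+1\ge1-r^2>\tfrac14.\qquad\square$$

**Theorem 4.1.** *Let $1\le\omega\le3$, $r=\frac{\omega-1}{\omega+1}$, $A(u,t)=t$ and $Q=\{0\}$. For every unit vector $q$, problem (1.3) with $C=C_{r,q}$ has the unique solution $(q,0)$ and satisfies (1.7) with this $\omega$ and $K=4$.*

(a) *If $\omega=1$, every deterministic method with at most $n-2$ evaluations fails for some $q$.*

(b) *If $\omega>1$ and $q$ is uniformly distributed, every randomized method with at most $k$ evaluations succeeds with probability at most $(k+1)e^{-nr^2/2}$.*

*Proof.* Uniqueness is clear. Since $(1+r)^2=\omega(1-r^2)$, every $(g,t)\in C_{r,q}$ satisfies $\|g-q\|^2\le\omega t^2$. For a random point $p=(g,t)$, Jensen's inequality gives

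$$d(\mathbb Ep,\Gamma)^2\le\omega\,\mathbb Et^2+(\mathbb Et)^2\le\omega\operatorname{Var}p+(1+\omega)(\mathbb Et)^2.$$

This is (1.7).

The run with $U_r$ does not depend on $q$. In (a) it produces at most $n-1$ vectors $u_i$. We choose $q$ orthogonal to all of them and apply Lemma 4.1. In (b), we condition on the random choices of the method and combine Lemma 4.1 with Lemma 2.3(a) and a union bound. □

Theorem 4.1 concerns the worst case; individual problems with $\omega_*\ge1$ may be easy. We leave open the randomized complexity at $\omega=1$.

Next, we show that the factor $\kappa\log(1/\delta)$ in Theorem 3.1 is necessary, even for $\omega=0$.

**Theorem 4.2.** *Let $M,J\ge1$ be integers, $H_1=\ell^2\times\ell^2$, $A(u,t)=t$ and $Q=\{0\}$. For every deterministic method with fewer than $MJ$ evaluations, there are a finite set $C$ and a nearest point map of it such that*

(a) *$\Gamma=\{q\}$ with $\|q\|<2$, and (1.7) holds with $\omega=0$ and $K=4M+1$;*

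(b) *the output is at distance at least $2^{1-J}$ from $q$.*

*Thus, for $\kappa=4M+1$ and $\delta=2^{-J}$, reaching the accuracy $\delta\,d(0,\Gamma)$ requires at least $\frac{\kappa-1}{4}\log_2\frac1\delta$ evaluations.*

*Proof.* We shall choose orthonormal vectors $f_0,\dots,f_{J-1}$ in $\ell^2\times\{0\}$ and $h_0,\dots,h_{MJ-1}$ in $\{0\}\times\ell^2$. With $j(i)=\lfloor i/M\rfloor$, put

$$q_j=\sum_{l<j}2^{-l}f_l,\qquad p_i=q_{j(i)}+2^{-j(i)}h_i,\qquad q=q_J.$$

Let $C=\{p_0,\dots,p_{MJ-1},q\}$, and let $U$ break ties in favor of the earliest point of this list. Clearly $\Gamma=\{q\}$ and $\|q\|<2$.

First, we verify (1.7). Let $p$ equal $p_i$ with probability $\pi_i$, and put $\theta_j=2^{-j}\sum_{j(i)=j}\pi_i$. Then

$$\|A\,\mathbb Ep\|^2=\sum_i4^{-j(i)}\pi_i^2\ge\frac1M\sum_j\theta_j^2.$$

The coefficient of $f_l$ in $q-\mathbb Ep$ is $\sum_{j\le l}2^{-(l-j)}\theta_j$. By Young's convolution inequality, the squares of these coefficients sum to at most $4\sum_j\theta_j^2$. Hence $\|\mathbb Ep-q\|^2\le(4M+1)\|A\,\mathbb Ep\|^2$.

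Now we choose the vectors. We may assume that the queries are $z_0,\dots,z_{MJ-2}$ and that the output is $z_{MJ-1}$. Once $z_i$ is known, choose $h_i$ orthogonal to $z_0,\dots,z_i$ and to all vectors chosen before. If $i=M(j+1)-1$, choose $f_j$ in the same way. If $z_i$ is a query, answer with its earliest nearest point among $p_0,\dots,p_i$, all of which are now defined.

These answers agree with the final map $U$. Indeed, let $j=j(i)$. The vectors $h_{i'}$ with $i'\ge i$ and $f_l$ with $l\ge j$ are orthogonal to $z_i-q_j$. Every point $p$ after $p_i$ in the list therefore satisfies

$$\|z_i-p\|^2=\|z_i-q_j\|^2+\|p-q_j\|^2\ge\|z_i-q_j\|^2+4^{-j}=\|z_i-p_i\|^2.$$

Finally, the output is orthogonal to $f_{J-1}$, so its distance from $q$ is at least $2^{1-J}$. □

## 5. APPLICATIONS

In this section the spaces are finite dimensional and $T=P_Q$.

**Example 5.1** (Exact relaxations). Suppose that $C$ is compact and $\operatorname{conv}C\cap A^{-1}Q=\Gamma\ne\emptyset$. Then $\omega_*=0$, and Theorem 3.2(a) applies. It needs neither uniqueness nor a constraint qualification.

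The Cui–Wang iteration can fail already in this case. For $C=\{(0,0),(2,1)\}$, $A(u,t)=t$ and $Q=\{0\}$, the step (2.1) takes $(2,1)$ to $(2,0)$, and $U$ takes it back.

**Example 5.2** (Restricted isometry). Let $q\in C$ and $Q=\{Aq\}$, and assume (1.5). Let $p'$ be an independent copy of a random point $p$, and put $h=\mathbb Ep-q$. Then

$$\operatorname{Var}(Ap)=\tfrac12\mathbb E\|A(p-p')\|^2\le L\operatorname{Var}p.$$

By (1.2),

$$\mu\big(\operatorname{Var}p+\|h\|^2\big)\le\mathbb E\|A(p-q)\|^2\le L\operatorname{Var}p+\|Ah\|^2.$$

So (1.7) holds with $\omega=L/\mu-1<1$ and $K=1/\mu$.

The problems in Theorem 4.1 satisfy the two norm inequalities in (1.5) with $L=1$ and $\mu=1/(1+\omega)$. Hence the constant $2$ in (1.5) is a worst-case barrier for all methods, and not only for projected gradients.

**Example 5.3** (Hard thresholding without restricted isometry). Let $C$ be the set of $s$-sparse vectors in $\mathbb R^n$, where $s\geq1$. Let $q\in C$ and $Q=\{Aq\}$, and assume only that

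$$\|h\|_1>2\sqrt s\,\|h\|\quad\text{for all }h\in\ker A\setminus\{0\}.\tag{5.1}$$

This is the classical width condition for recovery by $\ell^1$ minimization [25]. By compactness of the unit sphere, there are $\vartheta>2$ and $K'$ such that

$$\vartheta\|h\|^2\le\frac{\|h\|_1^2}{2s}+K'\|Ah\|^2,\qquad h\in\mathbb R^n.$$

Take $h=\mathbb Ep-q$. Since $p-q$ is $2s$-sparse,

$$\frac{\|h\|_1^2}{2s}\le\mathbb E\|p-q\|^2=\operatorname{Var}p+\|h\|^2.$$

Thus $\Gamma=\{q\}$, and (1.7) holds with $\omega=1/(\vartheta-1)<1$. Algorithm 3.2, keeping the $s$ largest entries in modulus, converges linearly to $q$ from every starting point.

Here $\operatorname{conv}C=\mathbb R^n$. Moreover, (5.1) survives appending arbitrary rows to $A$, which can make $L/\mu$ arbitrarily large. The same proof applies to matrices of rank at most $s$, with the nuclear and Frobenius norms.

For a general closed set $C$ and $q\in C$, put

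$$D=\{0\}\cup\Big\{\frac{p-q}{\|p-q\|}:p\in C\setminus\{q\}\Big\},\qquad w=w(D).$$

For convex $C$, about $w^2$ Gaussian measurements suffice for recovery by convex programming [26]. The last theorem shows that the worst-case price of nonconvexity is exactly a factor $2$.

**Theorem 5.1.** *For every $\varepsilon\in(0,1)$ there is $\tau>0$ with the following properties. In both, $A$ is a Gaussian matrix with $m$ rows, and $Q$ consists of the image under $A$ of the unknown point.*

(a) *Let $C\subset\mathbb R^n$ be closed, $q\in C$ and $m\ge(2+\varepsilon)w^2$. With probability at least $1-2e^{-\tau m}$, Algorithm 3.2 converges R-linearly to $q$ from every starting point. On the same event, the iteration of Theorem 3.1, with parameters depending only on $\varepsilon$ and $n/m$, reduces the error by the factor $\delta\le\frac12$ within $O_\varepsilon\big((1+n/m)\log(1/\delta)\big)$ evaluations.*

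(b) *For all large $m$ there are $n=O_\varepsilon(m)$ and $r\in(0,\frac14]$ such that every set $C_{r,q}$, with unknown point $(q,0)$, satisfies $m\ge(2-\varepsilon)w^2$. Yet, if $q$ is uniformly distributed and independent of $A$, every randomized method with at most $k$ evaluations succeeds with probability at most $(k+2)e^{-\tau m}$.*

*Proof.* It suffices to find a constant $\tau$ for each part and take the smaller one.

(a) Put

$$\vartheta=2+\frac\varepsilon2,\qquad\eta=\frac13\Big(1-\sqrt{\frac{\vartheta}{2+\varepsilon}}\Big),\qquad\tau=\frac{\eta^2}{2}.$$

We may assume that $m\ge1/\eta$, since otherwise the probability bound is negative. Then $\sqrt{m-1}\ge(1-\eta)\sqrt m$.

Let $\Omega$ be the set of unit vectors in $\sqrt\vartheta\,\overline{\operatorname{conv}}\,D$. If it is nonempty, then $w(\Omega)\le\sqrt\vartheta\,w\le(1-3\eta)\sqrt m$. By Lemma 2.2 with $t=\eta\sqrt m$, with probability at least $1-2e^{-\tau m}$,

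$$\|Au\|\ge\eta\sqrt m\quad(u\in\Omega),\qquad\|A\|\le\sqrt n+2\sqrt m.$$

Fix such a matrix $A$, and let $p$ be a random point of $C$ with $h=\mathbb Ep-q\ne0$. Note that $h\in(\mathbb E\|p-q\|)\,\overline{\operatorname{conv}}\,D$. If $\mathbb E\|p-q\|^2\le\vartheta\|h\|^2$, then $h/\|h\|\in\Omega$, because $0\in D$. Otherwise (1.2) gives $\operatorname{Var}p>(\vartheta-1)\|h\|^2$. In both cases,

$$\|h\|^2\le\frac{\operatorname{Var}p}{1+\varepsilon/2}+\frac{\|Ah\|^2}{\eta^2m}.$$

Hence $\Gamma=\{q\}$, and (1.7) holds with $\omega=(1+\varepsilon/2)^{-1}$ and $\kappa\le\eta^{-2}(2+\sqrt{n/m})^2$. Theorems 3.1 and 3.2 give the claims.

(b) Choose $r\in(0,\frac14]$ with $(2-\varepsilon)(1+4r)<2(1-r)$, and put $n=\lceil(1+4r)m/r^2\rceil$.

First, we bound the width. For $p\in C_r$ and $(\xi,\xi_0)\in\mathbb R^n\times\mathbb R$, we have

$$\|p-(q,0)\|^2\ge2(1-r),\qquad\langle(\xi,\xi_0),p-(q,0)\rangle\le r\|\xi\|+|\langle\xi,q\rangle|+|\xi_0|.$$

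Therefore $w\le(r\sqrt n+2)/\sqrt{2(1-r)}$, and $(2-\varepsilon)w^2\le m$ for all large $m$.

Next, let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto the row space of the matrix formed by the first $n$ columns of $A$. Its rank is $m$ almost surely. By Lemma 2.3(b), outside an event of probability at most $e^{-m(2r-\ln(1+2r))/2}$,

$$\|\Pi q\|^2\le(1+2r)\frac mn\le r^2\,\frac{1+2r}{1+4r}\le r^2(1-r).\tag{5.2}$$

Condition on $A$, on $\Pi q$ satisfying (5.2), and on the random choices of the method. This fixes $Q$, and hence the vectors $u_0,\dots,u_k$ of Lemma 4.1. The vector $q-\Pi q$ is still uniform on a sphere of radius at most $1$ in $\ker\Pi$. By Lemma 2.3(a), outside an event of probability at most $(k+1)e^{-(n-m)r^3/2}$,

$$\langle u_i,q-\Pi q\rangle\le r^{3/2}\|u_i-\Pi u_i\|,\qquad0\le i\le k.$$

Together with (5.2) and the Cauchy–Schwarz inequality, this gives

$$\langle u_i,q\rangle\le r\sqrt{1-r}\,\|\Pi u_i\|+r^{3/2}\|u_i-\Pi u_i\|\le r\|u_i\|.$$

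By Lemma 4.1, the method does not succeed. Since $n-m\ge m$, we may take $\tau=\frac12\min\{r^3,\,2r-\ln(1+2r)\}$. □

## REFERENCES

[1] Y. Censor, T. Elfving, A multiprojection algorithm using Bregman projections in a product space, Numer. Algorithms 8 (1994), 221–239.

[2] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, Inverse Probl. 18 (2002), 441–453.

[3] Y. Censor, A. Segal, The split common fixed point problem for directed operators, J. Convex Anal. 16 (2009), 587–600.

[4] H. Cui, F. Wang, Iterative methods for the split common fixed point problem in Hilbert spaces, Fixed Point Theory Appl. 2014 (2014), 78.

[5] P. Chen, J. Huang, X. Zhang, A primal-dual fixed point algorithm for convex separable minimization with applications to image restoration, Inverse Probl. 29 (2013), 025011.

[6] A. Wang, J. Zhao, Self-adaptive iterative algorithms for the split common fixed point problem with demicontractive operators, J. Nonlinear Var. Anal. 5 (2021), 573–587.

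[7] C. Chen, T.K. Pong, L. Tan, L. Zeng, A difference-of-convex approach for split feasibility with applications to matrix factorizations and outlier detection, arXiv:1903.01101.

[8] G. Li, T.K. Pong, Douglas–Rachford splitting for nonconvex optimization with application to nonconvex feasibility problems, Math. Program. 159 (2016), 371–401.

[9] C. Grussler, P. Giselsson, Local convergence of proximal splitting methods for rank constrained problems, arXiv:1710.04248.

[10] D. Garber, A. Kaplan, Low-rank extragradient methods for scalable semidefinite optimization, arXiv:2402.09081.

[11] T. Blumensath, Sampling and reconstructing signals from a union of linear subspaces, IEEE Trans. Inform. Theory 57 (2011), 4660–4671.

[12] R. Hesse, D.R. Luke, P. Neumann, Alternating projections and Douglas–Rachford for sparse affine feasibility, IEEE Trans. Signal Process. 62 (2014), 4868–4881.

[13] V. Shah, C. Hegde, Solving linear inverse problems using GAN priors: an algorithm with provable guarantees, Proc. IEEE ICASSP, 2018.

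[14] S. Oymak, B. Recht, M. Soltanolkotabi, Sharp time–data tradeoffs for linear inverse problems, IEEE Trans. Inform. Theory 64 (2018), 4129–4158.

[15] J.W.S. Cassels, Measures of the non-convexity of sets and the Shapley–Folkman–Starr theorem, Math. Proc. Cambridge Philos. Soc. 78 (1975), 433–436.

[16] E. Michael, Paraconvex sets, Math. Scand. 7 (1959), 372–376.

[17] T. Pham Dinh, H.A. Le Thi, Convex analysis approach to d.c. programming: theory, algorithms and applications, Acta Math. Vietnam. 22 (1997), 289–355.

[18] Z. Allen-Zhu, E. Hazan, W. Hu, Y. Li, Linear convergence of a Frank–Wolfe type algorithm over trace-norm balls, Adv. Neural Inf. Process. Syst. 30, 2017.

[19] D. Garber, T. Livney, S. Sabach, Faster projection-free augmented Lagrangian methods via weak proximal oracle, Proc. AISTATS, 2023.

[20] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

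[21] Y. Gordon, On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$, Lecture Notes in Math. 1317, Springer, 1988, 84–106.

[22] K.R. Davidson, S.J. Szarek, Local operator theory, random matrices and Banach spaces, in: Handbook of the Geometry of Banach Spaces I, North-Holland, 2001, 317–366.

[23] K. Ball, An elementary introduction to modern convex geometry, in: Flavors of Geometry, Cambridge Univ. Press, 1997, 1–58.

[24] S. Dasgupta, A. Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss, Random Structures Algorithms 22 (2003), 60–65.

[25] B.S. Kashin, V.N. Temlyakov, A remark on compressed sensing, Math. Notes 82 (2007), 748–755.

[26] V. Chandrasekaran, B. Recht, P.A. Parrilo, A.S. Willsky, The convex geometry of linear inverse problems, Found. Comput. Math. 12 (2012), 805–849.
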